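\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimizing Decomposable Submodular Functions\\
at the Rate $1/T^2$, and Exactly in $\tilde O(N^{1/3})$ Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for minimizing a sum of submodular functions work in passes,
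and in each pass every summand reports a small amount of information.
After $T$ passes, projection and coordinate descent methods can have
error $\Omega(N/T)$, where $N$ is the sum of the largest absolute
marginal values over all summands and elements. We show that error
$\tilde O(N/T^2)$ is achievable for arbitrary submodular summands, with
reports of the same size up to a logarithmic factor. The proof rests on
a structural theorem that gives every submodular function an adaptive
sparse Laplacian preconditioner. With reports of polynomial size, we find
an exact minimizer of an integer-valued sum in $\tilde O(N^{1/3})$
passes. In particular, two parties holding arbitrary matroids on $n$
elements can compute the optimal value of matroid intersection in
$\tilde O(n^{1/3})$ rounds. The bounds count passes and communication;
the computation inside a summand is unrestricted.
\end{abstract}

\section{Introduction}

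Many problems in machine learning, computer vision and combinatorial
optimization ask for the minimum of a sum $F=F_1+\dots+F_r$ of submodular
functions on $n$ elements. Hypergraph cuts, inference in higher-order
Markov random fields, and the dual of matroid intersection all have this
form. The algorithms that scale to large instances treat the summands
separately \cite{SK10,Kol12,JBS13}. They visit each summand, obtain a
vector from it, combine the vectors, and repeat. The cost of a visit
depends on the summand, while the number of \emph{passes} over the
summands is determined by the outer algorithm.

How many passes are needed? Consider two integer-valued summands with
marginal values in $[-1,1]$. Nishihara, Jegelka and Jordan \cite{NJJ14}
proved that alternating projections converge linearly. Ene and Nguyen
\cite{EN15} obtained faster rates by random coordinate descent. By the
tight analysis of \cite{ENV17}, their accelerated method solves the
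problem in $\tilde O(n)$ passes. For $T\ll n$ the linear rate gives no
information, and the standard guarantee is the error $O(n/T)$ of
primal-dual methods \cite{CP11}. A union of paths shows that these
methods do no better (Section~\ref{app:paths}).

For graphs, the usual remedy for long paths is to precondition with a
Laplacian. A general submodular function needs exponentially many bits to
describe, and it does not come with a graph from which a preconditioner
could be built.

\medskip\noindent{\bf Our contributions.}
We show that suitable graphs exist for every submodular function, and we
use them to reduce the number of passes by polynomial factors. Let $V_i$
be the support of $F_i$, and let $N$ be the sum, over all $i$ and $v$, of
the largest absolute marginal value of $v$ in $F_i$. In the example above
$N\le 2n$. We give three deterministic algorithms for integer-valued
summands.
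\begin{itemize}
\item The first has error $O(N\log^5(nT)/T^2)$ after $T$ passes
(Theorem~\ref{thm:ams}). This is the error of a \emph{set} in the
original discrete problem. In each pass $F_i$ reports $O(|V_i|)$ numbers,
as it does in a projection method. Error $\varepsilon N$ thus takes
$\tilde O(1/\sqrt\varepsilon)$ passes in place of $1/\varepsilon$.
\item The second restarts the first and converges linearly. It finds an
exact minimizer in $\tilde O(\sqrt{\sum_i|V_i|}\,\log N)$ passes, with
reports of the same size (Theorem~\ref{thm:restart}). For a constant
number of summands this is the square root of the bound for accelerated
coordinate descent, up to logarithmic factors.
\item The third finds an exact minimizer in $O(N^{1/3}\log^{5/3}N)$
passes, with reports of size polynomial in $N$
(Theorem~\ref{thm:exact}). For matroid intersection it gives the optimal
value and an optimal dual solution in $\tilde O(n^{1/3})$ passes.
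\end{itemize}
These are bounds on passes and communication, and not on running time.
Our reports can be found by exhaustive search, but we do not give an
efficient way to find them when $V_i$ is large. We also do not prove that
the exponents are optimal.

\medskip\noindent{\bf Submodular minimization.}
Cutting plane methods use $\tilde O(n)$ subgradients of the sum, and hence
$\tilde O(n)$ passes \cite{LSW15}. Better bounds are known when the
supports are small \cite{LM18,AKMSV21,DJLPY22}. A round of polynomially
many value queries can be simulated by one pass with reports of
polynomial size. In that model, Chakrabarty, Graur, Jiang and Sidford
\cite{CGJS23} use $\tilde O(n^{1/3}M^{2/3})$ rounds when $|F|\le M$, which
is $\tilde O(n)$ in the example above. Blikstad and Tu \cite{BT24} solve
matroid intersection in $O(n^{2/3})$ rounds. Their algorithm runs in
polynomial time and also returns a common independent set, which ours
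does not. The $\tilde\Omega(n^{1/3})$ lower bound of Chakrabarty, Chen
and Khanna \cite{CCK21} concerns value queries and does not apply to
general reports.

The closest precedent for our exponents is the interior point method of
Kathuria, Liu and Sidford \cite{KLS20} for unit-capacity flows, which
takes $m^{1/3+o(1)}$ iterations on $m$ edges. It works with the edges of
an explicit graph, and we do not use its analysis.

\medskip\noindent{\bf Ideas from earlier work.}
Our outer iteration combines Douglas--Rachford splitting, in Spingarn's
form \cite{Spi83}, with the averaging of quadratic lower bounds
\cite{Nes04,DFR18}. Splitting was applied to this problem in
\cite{JBS13}, and adaptive scaling of splitting methods is studied in
\cite{ZGU26}. Balancing primal against dual curvature is in the spirit of
area convexity \cite{She17}, and preconditioning by a hierarchy of
clusters goes back to work on routing \cite{Rac02}. Our main uncrossing
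lemma extends an argument of Razborov \cite{Raz92} to functions that are
not symmetric, by a device suggested by Berkowitz's pseudo-complements
\cite{Ber82}. The third algorithm approximates and then augments, as in
\cite{HK73}. It uses exchange graphs of many bases, as in \cite{Cun85},
and it chooses the bases using the log-concavity results of
Br\"and\'en and Huh \cite{BH20}.

\subsection{Preliminaries and Background}

Let $V=\{1,\dots,n\}$. For a vector $w$ we write $w(A)=\sum_{v\in A}w_v$,
and $\one_A$ is the indicator vector of $A$. The functions
$F_1,\dots,F_r:2^V\to\mathbb Z$ are submodular with $F_i(\emptyset)=0$,
and the problem is
\begin{equation}
\OPT=\min_{A\subseteq V}F(A),\qquad F=\sum_{i=1}^rF_i.\tag{DSM}
\end{equation}
Define
\[
d_{iv}=\max_{A\subseteq V}|F_i(A\cup\{v\})-F_i(A)|,\quad
V_i=\{v:d_{iv}>0\},\quad N_i=\sum_v d_{iv},\quad N=\sum_{i=1}^rN_i.
\]
We discard zero summands and elements that lie in no $V_i$, so that
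$n,r\le N$. We regard $F_i$ as a function on $V_i$, and we restrict
vectors or pad them with zeros when needed. The notation $\tilde O$ hides
polylogarithmic factors.

\medskip\noindent{\bf Passes.}
There is a shared record, initially empty. In a pass, all summands
simultaneously post a bit string to the record. The string posted by
$F_i$ may depend in any way on $F_i$ and on the earlier passes. The
output is a function of the record.

\medskip\noindent{\bf Base polytopes.}
The following facts are standard; see \cite{Fuj05}. The base polytope is
\[
B(F_i)=\{y\in\R^{V_i}: y(A)\le F_i(A)\ \text{for all }A\subseteq V_i,\
y(V_i)=F_i(V_i)\}.
\]
Its points are called bases, and they satisfy $|y_v|\le d_{iv}$. The
polytope is integral, and so is its intersection with an integral box.
The Lov\'asz extension is $f_i(x)=\max_{y\in B(F_i)}\ip{x}{y}$, and we
set $f=\sum_{i=1}^r f_i$. For $x\in[0,1]^{V_i}$ we have
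$f_i(x)=\E F_i(S)$, where $S=\{v:x_v\ge\tau\}$ is the \emph{threshold
set} at a uniformly random $\tau\in(0,1]$. Edmonds' min-max theorem
states that for every vector $w$,
\begin{equation}\label{eq:edmonds}
\min_A\,(F_i(A)-w(A))=\max_{s\in B(F_i)}\min_A\,(s(A)-w(A)).
\end{equation}
A set $A$ is \emph{tight} for a base $s$ if $s(A)=F_i(A)$. Unions and
intersections of tight sets are tight.

\section{Adaptive Metric Splitting Algorithm}\label{sec:ams}

This section gives the adaptive metric splitting (AMS) algorithm, shown
in Figure~\ref{fig:ams}. It has one parameter $\sigma$, where
$1/\sigma\ge2$ is an integer. Every summand keeps its own metric, which
is a graph Laplacian plus a diagonal matrix. In each pass it mixes a new
sparse graph into this metric with weight about $\sigma$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\underline{\bf AMS Algorithm for (DSM)}\\[3pt]
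Each summand posts the numbers $d_{iv}$, $v\in V_i$\\
$u\leftarrow0$, \ $a\leftarrow0$, \ $Q_i\leftarrow D_i$ for
$0\le i\le r$, \ $\theta\leftarrow2\sigma/(1+2\sigma)$\\
Repeat $\lceil 2\sigma^{-1}\ln(1/\sigma)\rceil$ times\\
\hspace*{1.5em}Each summand $i$ posts a response
$(p^{(i)},R_i,c^{(i)})$ to $(a^{(i)},Q_i)$\\
\hspace*{1.5em}Write $p=b+W_Q\,b'$ with $b,b'\in\sL$\\
\hspace*{1.5em}Let $(Q^+,c^+)$ be the merge of $(Q,b)$ and $(R,c)$ with
weights $1-\theta$ and $\theta$\\
\hspace*{1.5em}Write $c^+=a^++W_{Q^+}\,w$ with $a^+,w\in\sL$\\
\hspace*{1.5em}$u\leftarrow(1-\theta)u+\theta b-2\sigma w$, \
$a\leftarrow a^+$, \ $Q\leftarrow Q^+$\\
Let $\hat x$ be the primal vector of $u$, clipped to $[0,1]^V$\\
Each summand posts its values on the threshold sets of $\hat x$\\
Return the best threshold set
\end{minipage}}
\caption{The AMS algorithm. Responses are defined by
\eqref{eq:response} and merges by Proposition~\ref{prop:merge}. The other
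steps of an iteration are linear algebra on the shared record.}
\label{fig:ams}
\end{figure}

\medskip\noindent{\bf Outline of the analysis:}
The main step is Theorem~\ref{thm:key}. It says that, in a well chosen
metric, every summand behaves as if it were $\sigma$-strongly convex in
both its primal and its dual variables, up to an additive error of
$\tilde O(\sigma^2N_i)$. Regularizing in a fixed metric would cost about
$\sigma N_i$, and the extra factor of $\sigma$ is the source of all our
bounds. The second step shows that splitting then converges at the rate
$1-\sigma$ down to this error, even though the metric changes in every
pass.

\medskip
We begin with notation. We treat the constraint $x\in[0,1]^V$ as a
summand with index $0$. Let $V_0=V$, $d_{0v}=\sum_{i\ge1}d_{iv}$ and
$N_0=N$. Let $f_0$ be $0$ on $[0,1]^V$ and $+\infty$ elsewhere. Its
convex conjugate is $f_0^*(y)=\sum_v\max\{y_v,0\}$. For $i\ge1$, the
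conjugate $f_i^*$ is $0$ on $B(F_i)$ and $+\infty$ elsewhere. Summand $0$
is public, so its reports can be computed from the record.

Let $Y_0=\{y:|y_v|\le d_{0v}\text{ for all }v\}$ and $Y_i=B(F_i)$ for
$i\ge1$. For pairs $z=(x,y)$ and $z'=(x',y')$, define
\[
\varphi_i(z)=f_i(x)+f_i^*(y),\qquad
[z,z']=\ip{x}{y'}+\ip{x'}{y},\qquad Z_i=[0,1]^{V_i}\times Y_i.
\]
The function $\varphi_i$ is convex, and it is finite and continuous on
$Z_i$. The Fenchel--Young inequality gives
\begin{equation}\label{eq:fy}
\varphi_i(z)+\varphi_i(z')\ge[z,z'],\qquad
\varphi_i(z)=\tfrac12[z,z]\ \text{ if } y\in\partial f_i(x).
\end{equation}
For a positive definite matrix $Q$ and a pair $a$, let
\[
\ip{z}{z'}_Q=x^TQx'+y^TQ^{-1}y',\qquad\norm z_Q^2=\ip zz_Q,\qquad
\sM_Q(a)=\{a+(t,-Qt):t\in\R^{V_i}\}.
\]
Let $D_i=\operatorname{diag}(d_{iv}:v\in V_i)$. Let $\sQ_i$ be the set of
matrices $\sigma D_i+H$, where $H$ has trace at most $4N_i/\sigma$ and is
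the sum of a nonnegative diagonal matrix and the Laplacian of a
nonnegatively weighted graph on $V_i$. This set is compact and convex, it
contains $D_i$, and its members have eigenvalues in $[\sigma,5N/\sigma]$.
Finally, let
\[
J=\lceil2\log_2(1/\sigma)\rceil,\qquad
\kappa=\lceil\ln(4Jn^2)\rceil,\qquad
\delta_i=2\sigma^2N_i(5+512\kappa J^2)=O\big(\sigma^2N_i\log^3(n/\sigma)\big).
\]

\begin{theorem}\label{thm:key}
Let $0\le i\le r$, let $Q\in\sQ_i$, and let $a$ be any pair. There are
$p\in\sM_Q(a)$, $R\in\sQ_i$ and a pair $c$ such that
\[
\varphi_i(z)\ge[p,z]-\tfrac12[p,p]+2\sigma\norm{z-c}_R^2-\delta_i
\qquad\text{for all }z\in Z_i.
\]
\end{theorem}

The proof needs three lemmas. The \emph{cells} of sets $S_1,\dots,S_k$
are the classes of elements that none of these sets separates. The first
lemma is essentially due to Razborov. Section~\ref{app:razborov} contains
a proof.

\begin{lemma}[after \cite{Raz92}]\label{lem:razborov}
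Let $\Gamma:2^U\to\R$ be submodular, with $\Gamma(\emptyset)=0$ and
$\Gamma(A)=\Gamma(U\setminus A)$ for all $A$. Every union $A$ of cells of
$S_1,\dots,S_k$ satisfies $\Gamma(A)\le2\sum_{j=1}^k\Gamma(S_j)$.
\end{lemma}

If some sets are tight for the mean of a random base, then the mass that
the base puts on each of their cells is constant. The next lemma is a
robust version of this fact. Its error is linear in the number of sets,
although there may be exponentially many cells.

\begin{lemma}\label{lem:cells}
Let $i\ge1$, let $y$ be a random point of $B(F_i)$ with mean $\bar y$,
and let $\dev(C)=\E|y(C)-\bar y(C)|$. Let $S$ be a random subset of $V_i$
and let $\Lambda=\E[F_i(S)-\bar y(S)]$. If $\Pi$ is the set of cells of
$m\ge1$ independent copies of $S$, then
\[
\E\sum_{C\in\Pi}\dev(C)\le24\,m\Lambda.
\]
\end{lemma}

\begin{proof}
Let $h(x)=f_i(x)-\ip{\bar y}{x}$. This is the support function of
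$B(F_i)-\bar y$, a set that contains $0$ and consists of vectors with
coordinate sum $0$. Hence $h$ is nonnegative, subadditive, and invariant
under adding a constant to all coordinates. Also $\E h(\one_S)=\Lambda$.

Let $S_1,S_2,\dots$ be independent copies of $S$, independent of $y$, and
let $\alpha_k=\E h(\one_{S_1}+\dots+\one_{S_k})$. We have
$0\le\alpha_k\le k\Lambda$, and so
\[
\sum_{k=m+1}^{2m}(\alpha_{k-1}-\alpha_k)=\alpha_m-\alpha_{2m}\le m\Lambda.
\]
Fix $k\in\{m+1,\dots,2m\}$ with $\alpha_{k-1}-\alpha_k\le\Lambda$. Let
$X=\sum_{j\le k}\one_{S_j}$ and
\[
\Gamma(A)=h(X+\one_A)+h(X-\one_A)-2h(X).
\]
An integer vector $x$ satisfies
$h(x)=\sum_{l\in\mathbb Z}(F_i-\bar y)(\{x\ge l\})$. The level sets of
$X+\one_A$ are $\{X\ge l\}\cup(A\cap\{X=l-1\})$, so
$A\mapsto h(X+\one_A)$ is submodular. Moreover
$h(X-\one_A)=h(X+\one_{V_i\setminus A})$. Thus $\Gamma$ satisfies the
hypotheses of Lemma~\ref{lem:razborov}. For each $j\le k$,
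\begin{equation}\label{eq:gamma}
\E\,\Gamma(S_j)\le\E h(\one_{S_j})+(\alpha_{k-1}-\alpha_k)\le2\Lambda.
\end{equation}
Here we used subadditivity, and the fact that $X-\one_{S_j}$ is a sum of
$k-1$ independent indicator vectors.

Let $w=y-\bar y$, and let $A$ be the union of those cells of
$S_1,\dots,S_k$ on which $w$ has positive sum. These cells refine $\Pi$
and $w(V_i)=0$, so $\sum_{C\in\Pi}|w(C)|\le2w(A)$. Further,
\begin{align*}
w(A)&\le h(X+\one_A)-\ip wX\\
&\le\Gamma(A)+2h(X)-\ip wX\\
&\le2\sum_{j\le k}\Gamma(S_j)+2h(X)-\ip wX.
\end{align*}
The first line holds because $w\in B(F_i)-\bar y$, the second because
$h\ge0$, and the third by Lemma~\ref{lem:razborov}. By independence,
$\E\ip wX=0$. Therefore \eqref{eq:gamma} gives
$\E\,w(A)\le6k\Lambda\le12m\Lambda$.
\end{proof}

We now apply Lemma~\ref{lem:cells} at every scale and build a metric from
the resulting tree of cells.

\begin{lemma}\label{lem:variance}
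Let $0\le i\le r$, let $z=(x,y)$ be a random point of $Z_i$ with mean
$\bar z=(\bar x,\bar y)$, and let
$\Lambda=\E\varphi_i(z)-\ip{\bar x}{\bar y}$. There is $R\in\sQ_i$ with
\[
2\sigma\,\E\norm{z-\bar z}_R^2\le\tfrac34\Lambda+\delta_i.
\]
\end{lemma}

\begin{proof}
Write $d_v=d_{iv}$. First let $i=0$. With $y_v^\pm=\max\{\pm y_v,0\}$,
the contribution of $v$ to $\Lambda$ is
\[
(1-\bar x_v)\E y_v^++\bar x_v\E y_v^-
\ge\bar x_v(1-\bar x_v)\E|y_v|\ge\operatorname{Var}(x_v)\,\E|y_v|.
\]
Also $\operatorname{Var}(y_v)\le d_v\E|y_v|$. Let $R\in\sQ_0$ be diagonal
with entries $\sigma d_v+\E|y_v|/(4\sigma)$. Then
$\E\norm{z-\bar z}_R^2\le\Lambda/(4\sigma)+5\sigma N$, which is enough.

Now let $i\ge1$. Let $S$ be a random threshold set of the random vector
$x$. Then $\Lambda=\E[F_i(S)-\bar y(S)]$, and $S$ separates $v$ from $v'$
with probability $\rho(v,v')=\E|x_v-x_{v'}|$. Draw a sequence of
independent copies of $S$. Let $\Pi_0=\{V_i\}$, and for $1\le j\le J$ let
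$\Pi_j$ be the set of cells of the first $\kappa2^j$ copies.

Two elements with $\rho(v,v')>2^{-j}$ share a cell of $\Pi_j$ with
probability at most $e^{-\kappa}\le1/(4Jn^2)$. So with probability at
least $3/4$, every cell of every $\Pi_j$ has $\rho$-diameter at most
$2^{-j}$. By Lemma~\ref{lem:cells} and Markov's inequality, with
probability at least $1/2$,
\begin{equation}\label{eq:tree}
\sum_{j=1}^J2^{-j}\sum_{C\in\Pi_j}\dev(C)\le48\kappa J\Lambda.
\end{equation}
Fix partitions with both properties, and let $\Pi_{J+1}$ be the partition
into singletons.

Choose a representative in each cell of each $\Pi_j$. For $j\ge1$ and
$C\in\Pi_j$, add an edge from the representative $v_C$ of $C$ to the
representative $v'_C$ of the cell of $\Pi_{j-1}$ containing $C$. (A set
that occurs at several levels is counted at each of them.) With
$\gamma=256\kappa J\sigma$, give this edge the weight
\[
\omega_C=\dev(C)/\gamma\quad\text{if }j\le J,\qquad\qquad
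\omega_C=d_v/\sigma\quad\text{if }j=J+1\text{ and }C=\{v\}.
\]
Let $R$ be $\sigma D_i$ plus the Laplacian of this graph. Since
$\dev(C)\le2d(C)$, the total weight is at most
$2JN_i/\gamma+N_i/\sigma\le2N_i/\sigma$. Hence $R\in\sQ_i$.

An edge at level $j$ satisfies
$\operatorname{Var}(x_{v_C}-x_{v'_C})\le\rho(v_C,v'_C)\le2^{1-j}$. By
\eqref{eq:tree} and $2^{-J}\le\sigma^2$,
\begin{equation}\label{eq:xpart}
\E\,(x-\bar x)^TR(x-\bar x)
\le\frac{96\kappa J\Lambda}{\gamma}+\frac{2^{-J}N_i}{\sigma}+\sigma N_i
\le\frac{3\Lambda}{8\sigma}+2\sigma N_i.
\end{equation}

Next let $w=y-\bar y$. Since $w(V_i)=0$, telescoping along the levels
gives $\ip wt=\sum_Cw(C)(t_{v_C}-t_{v'_C})$ for every vector $t$. A cell
with $\omega_C=0$ has $w(C)=0$ almost surely, and we omit it. By
Cauchy--Schwarz, $\ip wt^2\le(t^TRt)\sum_Cw(C)^2/\omega_C$. Taking
$t=R^{-1}w$ shows that $w^TR^{-1}w\le\sum_Cw(C)^2/\omega_C$. We have
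$\E\,w(C)^2\le2d(C)\dev(C)$ and $\E\,w_v^2\le d_v^2$, so
\begin{equation}\label{eq:ypart}
\E\,w^TR^{-1}w\le2\gamma JN_i+\sigma N_i=(512\kappa J^2+1)\sigma N_i.
\end{equation}
Add \eqref{eq:xpart} and \eqref{eq:ypart} and multiply by $2\sigma$.
\end{proof}

We also need to average quadratics that use different metrics. The
following proposition is proved in Section~\ref{app:omitted}.

\begin{proposition}\label{prop:merge}
Let $R_j$ be positive definite matrices, $c_j=(x_j,y_j)$ pairs, and
$\lambda_j\ge0$ weights with sum $1$. Define their \emph{merge} $(R,c)$
by
\[
R=\sum_j\lambda_jR_j,\qquad
c=\Big(R^{-1}\sum_j\lambda_jR_jx_j,\ \sum_j\lambda_jy_j\Big).
\]
Then $\sum_j\lambda_j\norm{z-c_j}^2_{R_j}\ge\norm{z-c}_R^2$ for all $z$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
For $c\in Z_i$, write $2a-c=(\alpha,\beta)$. Let $x^0$ minimize
$f_i(x)+\frac12x^TQx-\ip{Q\alpha+\beta}{x}$, and let
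$y^0=\beta-Q(x^0-\alpha)$. Then $y^0\in\partial f_i(x^0)$, and
$z^0=(x^0,y^0)$ lies in $\sM_Q(2a-c)$. Hence
$p(c)=\frac12(c+z^0)$ lies in $\sM_Q(a)$. Proximal maps are continuous,
so $p(c)$ is continuous in $c$. Consider the compact family of quadratic
functions
\[
\ell_{c,R}(z)=[p(c),z]-\tfrac12[p(c),p(c)]+2\sigma\norm{z-c}_R^2,
\qquad c\in Z_i,\ R\in\sQ_i.
\]

Let $z$ be any random point of $Z_i$. Let $c$ be its mean, and take
$\Lambda$ and $R$ from Lemma~\ref{lem:variance}. By \eqref{eq:fy} and
Jensen's inequality,
\[
\tfrac12[c-z^0,c-z^0]=\tfrac12[c,c]+\varphi_i(z^0)-[c,z^0]
\ge\tfrac12[c,c]-\varphi_i(c)\ge-\Lambda.
\]
Since $c-p(c)=\frac12(c-z^0)$, it follows that
\[
\E\big[\varphi_i(z)-[p(c),z]+\tfrac12[p(c),p(c)]\big]
=\Lambda+\tfrac12[c-p(c),c-p(c)]\ge\tfrac34\Lambda.
\]
Together with Lemma~\ref{lem:variance}, this gives
$\E[\ell_{c,R}(z)-\varphi_i(z)]\le\delta_i$.

The family lies in a finite-dimensional space, so its convex hull is
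compact. By the minimax theorem, some finite convex combination satisfies
$\sum_j\lambda_j\ell_{c_j,R_j}\le\varphi_i+\delta_i$ on all of $Z_i$. Let
$p=\sum_j\lambda_jp(c_j)\in\sM_Q(a)$, and let $(R,c)$ be the merge of the
$(R_j,c_j)$. On $\sM_Q(a)$ the function $p\mapsto-\frac12[p,p]$ is
convex, because its quadratic part is $t^TQt$. With
Proposition~\ref{prop:merge}, this shows that the convex combination is
at least $[p,z]-\frac12[p,p]+2\sigma\norm{z-c}_R^2$.
\end{proof}

A \emph{response} of summand $i$ to $(a,Q)$ is a triple $(p,R,c)$ with
$p\in\sM_Q(a)$, $R\in\sQ_i$ and
\begin{equation}\label{eq:response}
\varphi_i(z)\ge[p,z]-\tfrac12[p,p]+\sigma\norm{z-c}_R^2-2\delta_i
\qquad\text{for all }z\in Z_i.
\end{equation}
Responses exist by Theorem~\ref{thm:key}. We have given up two factors of
$2$ so that $R$ can be made sparse and all numbers can be rounded
(Proposition~\ref{prop:bits}).

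It remains to define the global steps of the algorithm. We stack the
pairs of the summands $0,\dots,r$ into $z=(z^{(0)},\dots,z^{(r)})$ and
their matrices into block diagonal matrices. Brackets and inner products
are summed over the blocks. Let $Z=\prod_iZ_i$,
$\varphi(z)=\sum_i\varphi_i(z^{(i)})$, and $\delta=2\sum_{i=0}^r\delta_i$.
Define the subspace
\[
\sL=\Big\{z:\ x^{(i)}=x|_{V_i}\text{ for some }x\in\R^V\text{ and all }i,
\quad\sum_{i=0}^ry^{(i)}=0\Big\}.
\]
We call $x$ the \emph{primal vector} of $z\in\sL$. The two conditions
describe a subspace and its orthogonal complement. Hence $\sL$ has half
the dimension of the whole space, and $[z,z']=0$ for $z,z'\in\sL$. The map
$W_Q(x,y)=(Q^{-1}y,Qx)$ is an involution and an isometry of
$\norm\cdot_Q$, and
\begin{equation}\label{eq:swap}
[z,z']=\ip{W_Qz}{z'}_Q.
\end{equation}
So $W_Q\sL$ is the $Q$-orthogonal complement of $\sL$. Every point can
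therefore be written uniquely as $b+W_Qb'$ with $b,b'\in\sL$, as the
algorithm requires.

\begin{theorem}\label{thm:ams}
The AMS algorithm makes $O(\sigma^{-1}\log(1/\sigma))$ passes, and $F_i$
posts $O(|V_i|\log(N/\sigma))$ bits in each. It returns a set $A$ with
\[
F(A)\le\OPT+G,\qquad\text{where }\ G=3\sigma^2N+\delta
=O\big(\sigma^2N\log^3(n/\sigma)\big).
\]
At the end, each summand $i\ge1$ can compute a base $s^{(i)}\in B(F_i)$
such that $s=\sum_{i\ge1}s^{(i)}$ satisfies $\min_As(A)\ge\OPT-G$. In
particular, $T$ passes give error $O(N\log^5(nT)/T^2)$.
\end{theorem}

\begin{proof}
We show that after $k$ iterations we have $u,a\in\sL$, $Q_i\in\sQ_i$, and
\begin{equation}\label{eq:inv}
\varphi(z)\ge[u,z]+\sigma\norm{z-a}_Q^2-G_k\quad\text{for all }z\in Z,
\qquad G_k=3N(1-\theta)^k+\delta.
\end{equation}
The memberships are clear from the updates. For $k=0$, \eqref{eq:inv}
holds because $\varphi\ge-N$ and $\sigma\norm z_Q^2\le4\sigma N\le2N$ on
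$Z$.

Consider the next iteration. Each block of $p-a$ has the form $(t,-Q_it)$,
so $W_Q(p-a)=-(p-a)$. Substituting $p=b+W_Qb'$ and comparing components
in $\sL$ gives $b'=a-b$. By \eqref{eq:swap} and $[b,b]=[b',b']=0$,
\[
[p,z]-\tfrac12[p,p]=[b,z]+\ip{a-b}{z-b}_Q
\ge[b,z]+\tfrac12\norm{z-b}_Q^2-\tfrac12\norm{z-a}_Q^2.
\]
Summing \eqref{eq:response} over the summands, we obtain for $z\in Z$
\begin{equation}\label{eq:new}
\varphi(z)\ge[b,z]+\tfrac12\norm{z-b}_Q^2-\tfrac12\norm{z-a}_Q^2
+\sigma\norm{z-c}_R^2-\delta.
\end{equation}
Take $(1-\theta)\times\eqref{eq:inv}+\theta\times\eqref{eq:new}$. Since
$\theta/2=(1-\theta)\sigma$, the terms $\norm{z-a}_Q^2$ cancel, and
\begin{align*}
\varphi(z)+G_{k+1}
&\ge[(1-\theta)u+\theta b,z]
+\sigma\big((1-\theta)\norm{z-b}_Q^2+\theta\norm{z-c}_R^2\big)\\
&\ge[(1-\theta)u+\theta b,z]+\sigma\norm{z-a^+-W_{Q^+}w}_{Q^+}^2\\
&\ge[(1-\theta)u+\theta b-2\sigma w,z]+\sigma\norm{z-a^+}_{Q^+}^2.
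\end{align*}
The second line is Proposition~\ref{prop:merge}. For the third, we expand
the square, use \eqref{eq:swap} and $[w,a^+]=0$, and drop the term
$\sigma\norm w_{Q^+}^2$. This proves \eqref{eq:inv}. Since
$\theta\ge\sigma$, the final value of $G_k$ is at most $G$.

Let $x$ be the primal vector of the final $u$, and let $y^{(i)}$ be its
dual blocks. By \eqref{eq:inv}, $[u,z]-\varphi(z)\le G$ on $Z$. The left
side is separable over the primal and dual parts of the blocks of $z$.
Maximizing over each part gives
\[
f(x)+\sum_vd_{0v}\operatorname{dist}(x_v,[0,1])+\sum_{i=0}^r\xi_i\le G,
\qquad\xi_i=\max_{A\subseteq V_i}\big(y^{(i)}(A)-F_i(A)\big),
\]
where $F_0=0$. The function $f$ is $d_{0v}$-Lipschitz in coordinate $v$,
and hence $f(\hat x)+\sum_i\xi_i\le G$.

For $i\ge1$, \eqref{eq:edmonds} gives a base $s^{(i)}$ with
$s^{(i)}(A)\ge y^{(i)}(A)-\xi_i$ for all $A$. Since
$\sum_{i\ge1}y^{(i)}(A)=-y^{(0)}(A)\ge-\xi_0$, we get
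\[
\OPT\ge\min_As(A)\ge-\sum_{i=0}^r\xi_i\ge f(\hat x)-G\ge\OPT-G.
\]
The best threshold set of $\hat x$ has value at most $f(\hat x)$, so both
guarantees follow. The bound on the number of bits is
Proposition~\ref{prop:bits}. For the last statement, take
$1/\sigma=\Theta(T/\log T)$.
\end{proof}

\section{Restarted Splitting Algorithm}\label{sec:restart}

As in \cite{EN15}, we turn a sublinear rate into a linear one by running
the algorithm in epochs. Between epochs we truncate the summands so that
their marginal values are proportional to the remaining error. Let
$K=\sum_{i=1}^r|V_i|$, and note that $n\le K\le N$. We assume $K\ge2$.

\begin{theorem}\label{thm:restart}
An exact minimizer of (DSM) can be found in
$O(\sqrt K\log^{5/2}K\,\log N)$ passes, in each of which $F_i$ posts
$O(|V_i|\log N)$ bits.
\end{theorem}

\begin{proof}
Multiply all summands by $2K$, so that a set with error at most $K$ is
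optimal. An epoch starts with posted integer bases $s^{(i)}$, whose sum
is $s$, and an integer $\Delta\ge4K$ such that
$\nu=\min_As(A)\ge\OPT-\Delta$. For the first epoch we take arbitrary
integer bases and the least $\Delta\ge2KN$ of the form $4K\cdot2^j$.

Let $s'$ be $s$ with its entries clipped to $[-2\Delta,2\Delta]$, and let
$\nu'=\min_As'(A)$. Define
\[
H_i(A)=\min_{A'\subseteq V_i}\big(F_i(A')-s^{(i)}(A')
+2\Delta|A\mathbin{\triangle}A'|\big)\quad(A\subseteq V_i),
\qquad H=s'+\sum_{i=1}^rH_i.
\]
Each $H_i$ is a partial minimum of a submodular function, so it is
submodular. Its marginal values are at most $2\Delta$ in absolute value.
Also $0\le H_i\le F_i-s^{(i)}$, which implies
$H_i(\emptyset)=H_i(V_i)=0$ and $s^{(i)}+B(H_i)\subseteq B(F_i)$.

The quantity $F(A)-\nu$ is a sum of nonnegative terms: the slacks
$F_i(A)-s^{(i)}(A)$, the positive entries of $s$ in $A$, and the absolute
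values of its negative entries outside $A$. In $H(A)-\nu'$, each term is
either unchanged or reduced to a value of at least $2\Delta$. Therefore
\begin{equation}\label{eq:trunc}
H(A)-\nu'\le F(A)-\nu,\quad\text{with equality if }H(A)-\nu'<2\Delta.
\end{equation}
Since $\OPT-\nu\le\Delta$, it follows that $\min H-\nu'=\OPT-\nu$.

Run AMS on $H$, treating $s'$ as a public summand. The parameter $N$ of
this instance is at most $4K\Delta$. So some
$1/\sigma=\Theta(\sqrt K\log^{3/2}K)$ gives $G\le\Delta/4$, in
$O(\sqrt K\log^{5/2}K)$ passes. By \eqref{eq:trunc}, the returned set has
$F$-value at most $\OPT+\Delta/4$. If $\Delta=4K$ it is optimal and we
stop.

Otherwise, Theorem~\ref{thm:ams} provides bases $t^{(i)}\in B(H_i)$ whose
sum $t$ satisfies, for all $A$,
\[
s(A)+t(A)-\nu\ge s'(A)+t(A)-\nu'\ge\OPT-\nu-\Delta/4.
\]
Each summand rounds $s^{(i)}+t^{(i)}$ to an integer base of $F_i$,
changing every coordinate by at most $1$, and posts it. The new gap is at
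most $\Delta/4+K\le\Delta/2$, so the next epoch can use $\Delta/2$. There
are $O(\log N)$ epochs.
\end{proof}

\section{Sampled Exchange Algorithm}\label{sec:exact}

After $\tilde O(N^{1/3})$ passes, AMS has a dual solution with gap
$\tilde O(N^{1/3})$. We would like to close this gap by one augmentation
per pass. However, the bases are fractional, and their exchange
capacities may be tiny even across a set with large slack. The algorithm
in Figure~\ref{fig:exact} avoids this problem by replacing each
fractional base with a carefully distributed list of integer bases.

For an integer base $b$ of $F_i$ and $v\in V_i$, let $\dep_b(v)$ be the
smallest set that contains $v$ and is tight for $b$. A set $A$ is tight
if and only if it contains $\dep_b(v)$ for every $v\in A$. A
\emph{sketch} of $F_i$ is a list of integer bases $b$ together with their
sets $\dep_b(v)$. It determines the function
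\[
\widehat F_i(A)=\text{the average over the list of }\
b(A)+\one[A\text{ is not tight for }b].
\]
By integrality, $\widehat F_i\le F_i$. We write
$\widehat F(A)=\sum_{i=1}^r\widehat F_i(A\cap V_i)$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\underline{\bf Sampled Exchange Algorithm for (DSM)}\\[3pt]
Run AMS for $\Theta(N^{1/3}\log^{5/3}N)$ passes\\
Let $G$ and $s^{(1)},\dots,s^{(r)}$ be as in Theorem~\ref{thm:ams}\\
Repeat $\lceil8G/3\rceil+4$ times\\
\hspace*{1.5em}Each summand $i$ posts the sketch of
Lemma~\ref{lem:sketch} for $s^{(i)}$\\
\hspace*{1.5em}Replace $s^{(1)},\dots,s^{(r)}$ by the bases of
Lemma~\ref{lem:augment}\\
Return a minimizer of the function $\widehat F$ of the last pass
\end{minipage}}
\caption{The exact algorithm for summands with small marginal values.}
\label{fig:exact}
\end{figure}

\begin{theorem}\label{thm:exact}
The algorithm in Figure~\ref{fig:exact} returns an exact minimizer of
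(DSM). It makes $O(N^{1/3}\log^{5/3}N)$ passes and posts $N^{O(1)}$ bits.
\end{theorem}

For matroids with rank functions $\mathrm{rk}_1$ and $\mathrm{rk}_2$, the
largest common independent set has size
$\min_A(\mathrm{rk}_1(A)+\mathrm{rk}_2(V\setminus A))$. After subtracting
$\mathrm{rk}_2(V)$, this is an instance of (DSM) with $N\le2n$. This
gives the bound for matroid intersection stated in the introduction.

We use the following results of Br\"and\'en and Huh. Here
$b!=\prod_vb_v!$, and the definition of Lorentzian polynomials will not be
needed.

\begin{theorem}[Theorems 2.10 and 3.10 and Example 2.26 in \cite{BH20}]
\label{thm:bh}
Let $\mathcal B$ be the set of integer points of an integral base
polytope in the nonnegative orthant. Then $\sum_{b\in\mathcal B}w^b/b!$
is Lorentzian. Substituting linear forms with nonnegative coefficients
for the variables preserves this property. The coefficients of a
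Lorentzian polynomial in two variables form a log-concave sequence with
no internal zeros.
\end{theorem}

\begin{lemma}\label{lem:sketch}
For every $s\in B(F_i)$ there is a sketch with $N^{O(1)}$ bases such that,
for all $A\subseteq V_i$,
\[
\widehat F_i(A)\ge s(A)+\tfrac12\min\{F_i(A)-s(A),1\}-\frac1{8r}.
\]
\end{lemma}

\begin{proof}
Translating by an integer vector, we may assume that $B(F_i)$ lies in the
nonnegative orthant. Draw an integer base $b$ with probability
proportional to $e^{\ip\lambda b}/b!$. As $\lambda$ varies, the mean of
this exponential family ranges over the relative interior of $B(F_i)$.
Fix $\lambda$ with $\norm{\E b-s}_1\le1/(16r)$.

Fix $A$, and let $X=F_i(A)-b(A)$ and $p_j=\Pr[X=j]$. Some integer base
makes $A$ tight, so $p_0>0$. In Theorem~\ref{thm:bh}, substitute
$w_v=e^{\lambda_v}\alpha$ for $v\in A$ and $w_v=e^{\lambda_v}\beta$ for
$v\notin A$. It follows that $(p_j)$ is log-concave with no internal
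zeros. Hence $\Pr[X\ge j]/p_j=\sum_{l\ge0}p_{j+l}/p_j$ is nonincreasing
on the support of $X$, and so is $\Pr[X\ge j+1]/\Pr[X\ge j]$. With
$q=\Pr[X\ge1]$, we get $\Pr[X\ge j]\le q^j$ and $\E X\le q/(1-q)$. Thus
\[
q\ge\frac{\E X}{1+\E X}\ge\tfrac12\min\{\E X,1\}.
\]
The function $t\mapsto t+\frac12\min\{F_i(A)-t,1\}$ is $1$-Lipschitz.
Therefore
\[
\E\big[b(A)+\one[X\ge1]\big]\ge
s(A)+\tfrac12\min\{F_i(A)-s(A),1\}-\frac1{16r}.
\]
The random variable on the left ranges over an interval of length
$O(N)$. By Hoeffding's inequality and a union bound, some list of
$O(nr^2N^2)$ samples estimates its mean within $1/(16r)$ for all $A$
simultaneously.
\end{proof}

The next lemma shows that the lower bound $\widehat F$ can be realized by
actual bases. Its first half is a form of the classical fact that
exchanges without shortcuts can be made simultaneously \cite{Fuj05}.

\begin{lemma}\label{lem:augment}
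From sketches of $F_1,\dots,F_r$ alone, one can compute bases
$s^{(i)}\in B(F_i)$ whose sum $s$ satisfies
$\min_As(A)\ge\min_A\widehat F(A)$.
\end{lemma}

\begin{proof}
Fix an ordering $\pi$ of $V$ and a base $b$ in the sketch of $F_i$. Number
the elements of $V_i$ as $1,\dots,k$ in the order $\pi$. The sets
$T_j=\dep_b(1)\cup\dots\cup\dep_b(j)$ are tight, with $T_0=\emptyset$ and
$T_k=V_i$. Let $m_j=\max T_j\ge j$ and $m_0=0$. Call $j$ a \emph{jump} if
$m_j>m_{j-1}$. In that case $m_j\in\dep_b(j)\setminus T_{j-1}$. Define
\[
b^\pi=b+\sum_{\text{jumps }j}\big(\one_{\{j\}}-\one_{\{m_j\}}\big).
\]

We claim that $b^\pi$ is a base. Let $h=F_i-b$, which is nonnegative,
integer-valued and submodular. Since $h(T_{j-1})=0$, every $A$ satisfies
$h(A\cap T_j)\ge h(A\cap T_{j-1})+h((A\cap T_j)\cup T_{j-1})$. Summing
over $j$,
\[
h(A)\ge\sum_{j=1}^kh\big((A\cap T_j)\cup T_{j-1}\big).
\]
Suppose that $j$ is a jump with $j\in A$ and $m_j\notin A$. Then the
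$j$-th set on the right contains $j$ but not $m_j\in\dep_b(j)$. It is not
tight, so it contributes at least $1$. Thus $h(A)\ge b^\pi(A)-b(A)$. Also
$b^\pi(V_i)=b(V_i)$, which proves the claim.

Now let $A=\{1,\dots,l\}$. No jump decreases $b^\pi(A)$, because
$j\le m_j$. If $A$ is not tight, then $T_l\ne A$ and so $m_l>l$. The last
jump $j\le l$ has $m_j=m_l$, and it adds $1$ to $b^\pi(A)$.

Let $s^{\pi,i}$ be the average of $b^\pi$ over the sketch of $F_i$, and
let $s^\pi=\sum_is^{\pi,i}$. We have shown that
$s^\pi(A)\ge\widehat F(A)$ for every prefix $A$ of $\pi$. Given
$x\in[0,1]^V$, let $\pi$ sort $x$ in decreasing order. Averaging over the
threshold sets of $x$ gives $\ip{s^\pi}x\ge\min\widehat F$. By the minimax
theorem, there is one convex combination $s$ of the vectors $s^\pi$ with
$\ip sx\ge\min\widehat F$ for all $x\in[0,1]^V$. Let $s^{(i)}$ be the same
combination of the $s^{\pi,i}$.
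\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Theorem~\ref{thm:ams}, $G=O(N^{1/3}\log^{5/3}N)$, which gives the
number of passes. Consider one iteration. Let $s=\sum_is^{(i)}$,
$\nu=\min_As(A)$ and $g=\OPT-\nu\ge0$. Sum Lemma~\ref{lem:sketch} over
$i$, using the subadditivity of $\min\{\cdot,1\}$ on nonnegative numbers.
For every $A$ we obtain
\begin{equation}\label{eq:progress}
\widehat F(A)\ge s(A)+\tfrac12\min\{F(A)-s(A),1\}-\tfrac18
\ge\nu+\tfrac12\min\{F(A)-\nu,1\}-\tfrac18,
\end{equation}
where the second step holds because the middle expression increases with
$s(A)$. By Lemma~\ref{lem:augment}, the gap in the next iteration is at
most $g-\frac12\min\{g,1\}+\frac18$.

Initially $g\le G$. After $\lceil8G/3\rceil$ iterations $g\le1$, and the
next three iterations give the bounds $5/8$, $7/16$ and $11/32$. So
$g<3/8$ in the last iteration. If $A$ is not optimal, then
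$F(A)\ge\OPT+1$, and \eqref{eq:progress} gives
$\widehat F(A)\ge\nu+3/8>\OPT$. An optimal set has $\widehat F$-value at
most $\OPT$, since $\widehat F\le F$. Hence every minimizer of
$\widehat F$ is optimal.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:razborov}}\label{app:razborov}

Submodularity applied to a set and its complement gives $\Gamma\ge0$.
Hence $\Gamma(A\cup A')\le\Gamma(A)+\Gamma(A')$. Submodularity applied to
$A$ and $U\setminus A'$, together with symmetry, then gives
\begin{equation}\label{eq:symdiff}
\Gamma(A\mathbin{\triangle}A')\le\Gamma(A\setminus A')+\Gamma(A'\setminus A)
\le\Gamma(A)+\Gamma(A').
\end{equation}
Let $P_j$ be a uniformly random union of cells of $S_1,\dots,S_j$. In
particular, $P_0$ is $\emptyset$ or $U$, and $\Gamma(P_0)=0$. If $P$ and
$P'$ are independent copies of $P_{j-1}$, then
$(P\cap S_j)\cup(P'\setminus S_j)$ has the distribution of $P_j$. The
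complement of $P'\setminus S_j$ has the distribution of $P\cup S_j$.
Therefore
\[
\E\,\Gamma(P_j)\le\E\big[\Gamma(P\cap S_j)+\Gamma(P\cup S_j)\big]
\le\E\,\Gamma(P_{j-1})+\Gamma(S_j),
\]
and so $\E\,\Gamma(P_k)\le\sum_j\Gamma(S_j)$. If $A$ is a union of cells,
then $P_k\mathbin{\triangle}A$ has the same distribution as $P_k$.
Applying \eqref{eq:symdiff} to these two sets gives
$\Gamma(A)\le2\,\E\,\Gamma(P_k)$. \qed

\section{Proofs omitted from Section~\ref{sec:ams}}\label{app:omitted}

\begin{proof}[Proof of Proposition~\ref{prop:merge}]
Write $c=(x^*,y^*)$. The function
$\sum_j\lambda_j(x-x_j)^TR_j(x-x_j)$ is nonnegative, has quadratic part
$x^TRx$, and is minimized at $x^*$. So it is at least
$(x-x^*)^TR(x-x^*)$. For the dual part,
$w^TR^{-1}w=\max_t(2\ip wt-t^TRt)$ is jointly convex in $(w,R)$. Apply
this to the points $(y-y_j,R_j)$.
\end{proof}

\begin{proposition}\label{prop:bits}
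In every iteration of AMS, summand $i$ has a response that can be written
with $O(|V_i|\log(N/\sigma))$ bits.
\end{proposition}

\begin{proof}
Call a quantity \emph{bounded} if its norm is at most $(N/\sigma)^{O(1)}$.
Let $z\in Z\cap\sL$ have primal vector $0$, arbitrary bases $y^{(i)}$ for
$i\ge1$, and $y^{(0)}=-\sum_{i\ge1}y^{(i)}$. Then $[u,z]=0$ and
$\varphi(z)\le N$. The invariant \eqref{eq:inv} holds for any choice of
earlier responses, and it gives $\sigma\norm{z-a}_Q^2\le4N+\delta$. By the
eigenvalue bounds for $\sQ_i$, $a$ is bounded, uniformly over the
iterations.

Now fix $i$ and drop the block index. In the proof of
Theorem~\ref{thm:key}, the vector $Qx^0+y^0=Q\alpha+\beta$ is bounded.
Moreover $y^0\in B(F_i)$ if $i\ge1$, and $x^0\in[0,1]^V$ if $i=0$. Hence
$z^0$ is bounded, and so are the resulting $p=a+(t,-Qt)$ and $c$.

By \cite{BSS12}, the Laplacian part $L$ of $R$ can be replaced by a
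Laplacian $L'$ with $O(|V_i|)$ edges and $\frac12L\preceq L'\preceq L$.
Round its weights and the diagonal part of $H$ down to multiples of
$\sigma/(6n)$. This lowers the matrix by at most
$\frac\sigma2I\preceq\frac\sigma2D_i$. The result $R'$ lies in $\sQ_i$
and satisfies $\frac12R\preceq R'\preceq R$. Thus
$\norm\cdot_{R'}^2\le2\norm\cdot_R^2$, and $(p,R',c)$ satisfies
\eqref{eq:response} with $\delta_i$ to spare.

Finally, round $t$ and $c$ to multiples of $(\sigma/N)^C$ for a large
constant $C$. The point $p=a+(t,-Qt)$ remains exactly in $\sM_Q(a)$, and
the right side of \eqref{eq:response} changes by at most $\delta_i$ on
$Z_i$. The summand posts $t$, $c$ and $R'$. The other variables of the
algorithm are computed exactly from the record and are never posted.
\end{proof}

Such a response can be found by enumeration. The right side of
\eqref{eq:response} is convex, so it suffices to check the inequality for
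$x\in\{0,1\}^{V_i}$ and for $y$ a vertex of $B(F_i)$ (for $i=0$, for
$y_v\in\{0,\pm d_{0v}\}$).

\section{A hard instance for projection methods}\label{app:paths}

We record the standard locality argument behind the $\Omega(N/T)$ bound
in the introduction. Take $2q$ disjoint directed paths, each with $2T+5$
vertices. Let $F(A)$ be the number of arcs leaving $A$ plus a modular
term. The modular term is $-1$ on the first vertex of each of $q$ paths,
and $+1$ on the last vertex of each of the other $q$ paths. Then
$\OPT=-q$. A set that contains all of the middle vertices, or none of
them, has $F(A)\ge0$.

Let $F_1$ consist of the odd-numbered arcs and the modular term, and let
$F_2$ consist of the even-numbered arcs. Then $N=\Theta(qT)$, and a
Euclidean projection onto $B(F_i)$ acts separately on each arc. Apart
from these projections, the methods of \cite{CP11,JBS13,NJJ14,EN15} act
coordinatewise, by the same rule at every vertex. Start them from the
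projection of $0$. After $T$ further projections, no information from the
ends of a path has reached its middle, so all middle vertices have the
same value. Every threshold set therefore has error at least
$q=\Omega(N/T)$.

\end{document}
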